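# Fair Lotteries over One-Inclusion Graphs: High Confidence under Out-Degree Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmuth asked in 2004 whether the one-inclusion graph algorithm is an optimal PAC learner. Some orientations of the graph are now known to fail, which leaves open whether every class has one that succeeds. We prove that every class of VC dimension $d$ has a deterministic orientation rule of out-degree at most $\lceil(1+\eta)d\rceil$ with optimal error $O_\eta((d+\log(1/\delta))/n)$. For out-degree at most $d$, where only Markov's inequality was available, we give a randomized rule with error $O\big(\frac dn\log\frac{d\log n}{\delta}\big)$. Both rules use lotteries over rankings, as does maxmin-fair ranking.

## 1 Introduction

The one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [12] has asymptotically the best possible expected error in realizable binary classification [14]. A learner, however, is usually trained once, and a good average says little about an unlucky training set.

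More formally, let $\mathcal H$ be a class of VC dimension $d\ge1$. For a finite set $S$, the graph $G_S$ has the labelings of $S$ by $\mathcal H$ as vertices, and joins two labelings that differ at one point. To predict at a point $i$ from a training set $R$, the algorithm finds the edge of $G_{R\cup\{i\}}$ consistent with the training labels and answers according to its head. If there is no such edge, the label is determined. Every $G_S$ can be oriented with out-degree at most $d$, which gives expected error at most $d/(n+1)$ from $n$ examples.

Warmuth [17] conjectured that, with probability $1-\delta$, the error attains the optimal PAC bound

$$O\Big(\frac{d+\log(1/\delta)}{n}\Big).\tag{1}$$

**Example 1.** Let $\mathcal H$ consist of the empty set and the singletons. Then $G_S$ is a star, and out-degree 1 allows the centre to lose any one edge. If it loses none, the empty target is learned perfectly. But Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1] coordinate the lost edges across different sets $S$ so that the error is constant with probability $\Omega(1/n)$.

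Hence (1) fails for *some* orientations. Our question is *whether every class has a low-out-degree orientation for which (1) holds*. The general high-probability bound known for such orientations is $O(d/(\delta n))$.

**Randomization for high confidence.** Our rules have parallels with two ideas in the work of García-Soriano and Bonchi on fair ranking [9]. The first is that a lottery over valid solutions can protect the worst-off individual when no single solution can. The second is that, when weighted optimization depends only on the order of the weights, a lottery over rankings is enough.

With vertices as the individuals, the second idea recovers the classical balanced orientation, which we then average over rankings of the sample. Averaging raises the out-degree slightly. To avoid any increase, we use a token process, which resembles a fair lottery with the *edges* as the individuals. Each vertex owns one token, with which it can serve one edge. A greedy pass through a random ranking places the tokens, and every edge is served with probability at least $1/d$. Because tokens move only to the point being scanned, the resulting predictor changes slowly as the sample grows.

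**Contributions and roadmap.** Section 3 states the problem and two tools. We then prove the following.

- There is a randomized rule whose out-degree never exceeds $d$ and whose error is $O\big(\frac dn\log\frac{2d\log n}{\delta}\big)$ (Section 4). For fixed $d$, this matches (1) whenever $\delta\le1/\log n$, and is within a factor $O(\log\log n)$ of it otherwise.
- Allowing expected out-degree $d+\eta$ replaces the inner $\log n$ by $1/\eta$ (Corollary 4.1).
- There is a deterministic rule of out-degree at most $\lceil(1+\eta)d\rceil$ that satisfies (1), with a constant depending only on $\eta$ (Section 5).

The last result settles the existence question for *valid* algorithms in the sense of [1], namely those of out-degree $O(d)$. Under the strict constraint $d$, we do not obtain (1) for all parameters. Section 6 describes the remaining gap.

## 2 Related work

The bound (1) was first attained by Hanneke [10]. It is also attained by bagging [13] and by a majority of three consistent classifiers [15]. These results do not control out-degrees. Optimal orientations were known for special families, notably intersection-closed classes, where the closure algorithm provides one [3, 7, 17].

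The closest work is by Aden-Ali et al. [2]. They obtain (1) by aggregating one-inclusion predictors trained on prefixes of the sample, and describe this as a partial answer to Warmuth's question. Their predictor depends on the order of the sample and is not given by an orientation rule. Section 5 is a symmetrized form of their idea. Lemma 3.2 plays the role of their martingale argument, but applies to rules that see only the set of distinct points. Hanneke and Shaeiri [11] give another conversion from leave-one-out bounds to high probability.

The relation between out-degree and density is classical [12]. Other randomized orientations are studied in [4, 8]. Section 4 recurses on the edges in one direction, as the density proof in [12] does, and conditions on the last-ranked point, as in backwards analysis [16]. We have not found the token process, or its guarantees, in earlier work.

## 3 Orientation Rules

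As in [1], the domain $\mathcal X$ is countable. Write $S+i$ and $S-i$ for insertion and deletion of a point, and $v\oplus i$ for the labeling $v$ with its value at $i$ flipped.

A *trace system* $V$ assigns to each finite $S\subseteq\mathcal X$ a set $V_S\subseteq\{0,1\}^S$, and is closed under restriction. It has *dimension at most $d$* if $V_S\neq\{0,1\}^S$ whenever $|S|>d$. The class $\mathcal H$ gives the system $V_S=\mathcal H|_S$.

A point $i\in S$ is *free* at $v\in V_S$ if $v\oplus i\in V_S$. In that case $\{v,v\oplus i\}$ is an edge of $G_S$, and $i$ remains free in every restriction of $v$ that contains it.

An *orientation* of $G_S$ consists of numbers $w_S(v,i)\in[0,1]$ such that

$$w_S(v,i)+w_S(v\oplus i,i)=1\ \text{ if $i$ is free at $v$},\qquad w_S(v,i)=0\ \text{ otherwise}.$$

Here $w_S(v,i)$ is the probability that the edge points away from $v$. The *load* of $v$ is $\sum_i w_S(v,i)$. An orientation is *deterministic* if its values are 0 or 1, and loads are then out-degrees. A *rule* specifies an orientation for every $S$.

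A labeling used as an argument is restricted to the relevant set. The value is 0 if the restriction is not in the trace system.

Fix a target $h\in\mathcal H$ and a distribution $P$. Let $R$ be the set of distinct points among $n$ independent draws, and let $m=|R|$. The error of a rule is

$$\operatorname{err}(R)=\sum_{i\notin R}P(i)\,w_{R+i}(h,i).$$

For a randomized rule, this averages over the test point and the orientation drawn at prediction time.

**Problem 1** (High confidence under out-degree constraints). Given $\mathcal H$ and a bound on the out-degree, design a rule that respects the bound and has small $\operatorname{err}(R)$ with probability $1-\delta$, for all $h$, $P$, $n$ and $\delta$.

### 3.1 Maxmin-fair orientations

Let $e(X)$ count the edges inside $X\subseteq V_S$. The *density* of the class is $\mu=\sup_{S,X\ne\emptyset}e(X)/|X|$, and $\mu\le d$ [12]. Following [9], an orientation is *maxmin-fair* if it minimizes the largest load, then the second largest, and so on.

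**Lemma 3.1.**

(a) A maxmin-fair orientation has loads at most $\mu$.

(b) If an orientation has loads at most an integer $k$, it is the mean of a lottery over deterministic orientations of out-degree at most $k$.

### 3.2 A property of random rankings

Let $x_1,\dots,x_m$ be a uniformly random ranking of $R$, and put $R_t=\{x_1,\dots,x_t\}$. The next lemma compares weights placed on unseen points with the same weights evaluated on the ranked points. In it, $P$ may have total mass below 1. The remaining draws are *blank* and are omitted from $R$.

**Lemma 3.2.** Let $K\ge1$. For each $m\ge0$, let numbers $g^m_T(i)\in[0,K/(m+1)]$ be given for all $|T|\le m$ and $i\notin T$. Suppose that $Y_i=\sum_{t=0}^m g^m_{R_t}(i)$ is at most 1 for every ranked $m$-set $R$ and every $i\notin R$. Put

$$Y=\sum_{i\notin R}P(i)Y_i,\qquad Z=(m+1)\sum_{t=0}^{m-1}g^m_{R_t}(x_{t+1}).$$

Then for every $\sigma$-field $\mathcal G$, with probability at least $1-\delta$,

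$$n\,\mathbb E[Y\mid\mathcal G]\le 8\,\mathbb E[Z\mid\mathcal G]+8K\ln(3/\delta).$$

Both lemmas are proved in the Appendix.

## 4 Algorithm

We define a rule for every trace system of dimension at most $d$, by recursion on $d$. When $d=0$ there are no edges to orient.

**Definition 1.** The *link* of a point $y$ is the trace system on $\mathcal X-y$ given by

$$V^y_S=\{u\in\{0,1\}^S:\text{both extensions of $u$ to $S+y$ lie in }V_{S+y}\}.$$

A link has dimension at most $d-1$, so the recursion supplies a rule $w^y$ for it.

For every $T$ and $u\in V_T$, fix a *default* labeling $f_{T,u}$ of the domain. For the system of $\mathcal H$, take a member of $\mathcal H$ that extends $u$. For links, any choice will do.

> **Algorithm 1: Token process**
>
> **Input:** a vertex $v\in V_S$.
>
> 1. Rank $S$ uniformly at random. Start with $T=\emptyset$ and an idle token.
> 2. For each point $x$, in ranked order:
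>    - If the token is idle, *call* it when $f_{T,v|_T}(x)\ne v(x)$.
>    - If it is at $y$ and $y$ is not free at $v|_{T+x}$, call it.
>    - If it is at $y$ and $y$ is free at $v|_{T+x}$, call it with probability $w^y_{T+x-y}(v,x)$.
>
>    A called token moves to $x$ if $x$ is free at $v|_{T+x}$, and becomes idle otherwise. Then add $x$ to $T$.

Let $p_S(v,i)$ be the probability that the token ends at $i$. It is zero unless $i$ is free at $v$, and

$$\sum_{i\in S}p_S(v,i)\le1.\tag{2}$$

On each edge, the *token rule* sets

$$w_S(v,i)=\frac{p_S(v,i)}{p_S(v,i)+p_S(v\oplus i,i)}.$$

**Theorem 4.1** (Fairness to edges). Every edge satisfies $p_S(v,i)+p_S(v\oplus i,i)\ge1/d$. Hence $w_S\le d\,p_S$, and the token rule is a lottery over deterministic orientations of out-degree at most $d$.

**Example 2.** For the class of sets of size at most $d$, the graph $G_S$ has $d-o(1)$ edges per vertex as $|S|$ grows. So $1/d$ is the best guarantee that holds for all classes with one token per vertex.

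**Theorem 4.2** (High confidence). There is an absolute constant $C$ such that, for all $h\in\mathcal H$, $P$, $n\ge3$ and $\delta\in(0,1)$, the token rule satisfies

$$\operatorname{err}(R)\le C\,\frac dn\,\ln\frac{2d\ln n}{\delta}$$

with probability at least $1-\delta$.

**Corollary 4.1.** For every $\eta\in(0,1]$, there is a rule with loads at most $d+\eta$ whose error is at most $C\frac dn\ln\frac{2d}{\eta\delta}$ with probability at least $1-\delta$.

The theorems are proved next, and the corollary in Appendix A.3.

### 4.1 Proof of Theorem 4.1

Let $A_T(v,x)$ be the probability that $x$ calls the token when $x$ follows a uniformly random ranking of $T$. Suppose that $i$ is free at $v\in V_S$, and let $s=|S|$. Conditioning on the last-ranked point gives

$$s\,p_S(v,i)=A_{S-i}(v,i)+\sum_{x\in S-i}p_{S-x}(v,i)\big(1-w^i_{S-i}(v,x)\big).\tag{3}$$

Put $v'=v\oplus i$. We claim that

$$A_{S-i}(v,i)+A_{S-i}(v',i)\ge1.\tag{4}$$

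The two labelings agree on $S-i$, so their tokens have the same distribution before $i$ is scanned. Fix a common state of the token.

- If it is idle, the default is wrong at $i$ for exactly one of $v,v'$.
- If it is at $y$, and $y$ fails to be free at one of $v,v'$, that vertex calls it with probability 1.
- If it is at $y$, and $y$ is free at both, then $v|_{S-y}$ and $v'|_{S-y}$ form an edge of the link of $y$. The two call probabilities sum to 1.

This proves (4).

Now use induction on $d$ and, within it, on $s$. The factor $1-w^i_{S-i}(v,x)$ is nonnegative and is the same for $v$ and $v'$. The rule $w^i$ has loads at most $d-1$. Adding (3) for the two endpoints therefore gives

$$s\big(p_S(v,i)+p_S(v',i)\big)\ge1+\frac1d\sum_{x\in S-i}\big(1-w^i_{S-i}(v,x)\big)\ge1+\frac{(s-1)-(d-1)}d=\frac sd.$$

This includes the base case $s=1$. Thus $w_S\le d\,p_S$, and the loads are at most $d$ by (2). Lemma 3.1(b) gives the lottery. ∎

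### 4.2 Proof of Theorem 4.2

We separate tokens that reached the test point early in the ranking from those that reached it near the end. Lemmas 4.1 and 4.2 handle the first kind. They hold for any trace system of dimension at most $d$, any labeling $h$ of its domain, and with blank draws allowed.

Fix $R$ and $i\notin R$. For $0\le r\le m$, define

$$\psi_r(i)=(m-r+1)\,p_{R_{m-r}+i}(h,i),$$

and set $\psi_r(i)=0$ for $r>m$. Reveal the ranking from its end, and let $\mathcal F_r$ record its last $r$ points. Dropping the factors $1-w^i$ in (3) gives, for $r\le m$,

$$\psi_r(i)\le A_{R_{m-r}}(h,i)+\mathbb E[\psi_{r+1}(i)\mid\mathcal F_r].\tag{5}$$

Put $\gamma_0(i)=1$, and $\gamma_r(i)=\min\{1,\psi_r(i)/r\}$ for $r\ge1$.

**Lemma 4.1.** For every integer $b\ge0$, with expectations over the ranking,

$$\frac1{b+1}\sum_{c=b}^{2b}\mathbb E\,\psi_c(i)\le4\,\mathbb E\sum_{r=b}^m\gamma_r(i).$$

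*Proof.* Omit $i$ from the notation, and write $\Gamma=\sum_{r=b}^m\gamma_r$. Since $A\le1$, inequality (5) makes $\psi_r+r$ a submartingale.

Fix $c\in[b,2b]$, and let $\sigma$ be the first $r\ge c$ with $\psi_r\le r$. This stopping time is bounded, so

$$\mathbb E\psi_c\le\mathbb E[\psi_\sigma+\sigma-c].$$

We have $\gamma_r=1$ for $c\le r<\sigma$, and hence $\sigma-c\le\Gamma$. If $\sigma=c$, then $\psi_\sigma=c\gamma_c$. Otherwise $\gamma_c=1$ and $\psi_\sigma\le\sigma=c\gamma_c+(\sigma-c)$. Consequently

$$\mathbb E\psi_c\le\mathbb E[2\Gamma+2b\gamma_c].$$

Averaging over $c$ finishes the proof. ∎

**Lemma 4.2.** Each of the following statements holds with probability at least $1-\delta$.

(a) Fix $\tau\in(0,1/4]$ and put $b=\lfloor\tau(m+1)\rfloor$. Then

$$E_\tau(R):=\sum_{i\notin R}\frac{P(i)}{(m+1)(b+1)}\sum_{c=b}^{2b}\mathbb E[\psi_c(i)\mid R]\le\frac{32}{n}\Big(2+2\ln\frac1\tau+\ln\frac3\delta\Big).$$

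(b) Fix an integer $r\ge0$. If $2r\le m+1$, the random set $T=R_{m-r}$ satisfies

$$\sum_{i\notin R}P(i)\,p_{T+i}(h,i)\le\frac{64}{n}\Big(2+\ln n+\ln\frac3\delta\Big).$$

*Proof.* Given $R$ and $R_{t+1}$, the point $x_{t+1}$ is uniform in $R_{t+1}$. By (2),

$$\mathbb E\big[(t+1)\,p_{R_{t+1}}(h,x_{t+1})\mid R,R_{t+1}\big]\le1.\tag{6}$$

(a) The value $\gamma_r(i)$ is determined by $r$, $R_{m-r}$ and $i$, and its formula makes sense for every $i\notin R_{m-r}$. Define $g^m_{R_{m-r}}(i)=\gamma_r(i)/(m+1)$ for $r\ge b$, and let the other weights be 0. The hypotheses of Lemma 3.2 hold with $K=1$.

By (6),

$$\mathbb E[Z\mid R]\le\sum_{r=\max(b,1)}^m\frac1r\le\sum_{r=b}^m\frac2{r+1}\le2+2\ln\frac{m+1}{b+1}\le2+2\ln\frac1\tau.$$

Lemma 4.1 gives $E_\tau(R)\le4\,\mathbb E[Y\mid R]$. Now apply Lemma 3.2 with $\mathcal G$ generated by $R$.

(b) Put $m'=m-r$. On sets of size at most $m'$, use the weights from part (a) with $m'$ in place of $m$ and $b=0$. Use zero weights on larger sets, and for all $m$ with $2r>m+1$. Where the weights are nonzero we have $m+1\le2(m'+1)$, so Lemma 3.2 applies with $K=2$.

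Let $\mathcal G$ be generated by $R$ and $T$. Given $\mathcal G$, the ranking of $T$ is uniform. The term $t=m'$ of $Z$, if present, is at most 2. The earlier terms are bounded as in (6). Hence

$$\mathbb E[Z\mid\mathcal G]\le2\Big(1+\sum_{j=1}^{m'}\frac1j\Big)\le2(2+\ln n).$$

Lemma 4.1, applied to $T$ with $b=0$, bounds the sum in the statement by $4\,\mathbb E[Y\mid\mathcal G]$. Lemma 3.2 completes the proof. ∎

We return to the system of $\mathcal H$ and a target $h\in\mathcal H$. The next lemma shows that an unseen point rarely calls the token, wherever the token is.

**Lemma 4.3.** There is an absolute constant $C_0\ge8$ such that, with $B=C_0\,d\ln^2n$, for all $n\ge3$ and every integer $r\ge0$,

$$\Pr\Big[4r\le m\ \text{ and }\ \sum_{i\notin R}P(i)\,A_{R_{m-r}}(h,i)>\frac Bn\Big]\le\frac3{n^3}.$$

*Proof.* We work on the event $4r\le m$ and put $T=R_{m-r}$. Let $\mathcal D$ be the family of disagreement sets $\{x:h'(x)\ne h(x)\}$ with $h'\in\mathcal H$. It has VC dimension $d$.

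An idle token is called only by points of the default's disagreement set, which misses $T$.

If the token is at $y$, then $y$ is free at $h|_T$, so some $D\in\mathcal D$ has $D\cap T=\{y\}$. For $i\notin D$, the point $y$ remains free at $h|_{T+i}$. The call probability is therefore at most $\mathbf 1[i\in D]+w^y_{T-y+i}(h,i)$.

The distribution of the token before $i$ is scanned does not depend on $i$. It follows that

$$\sum_{i\notin R}P(i)A_T(h,i)\le\sup_{\substack{D\in\mathcal D\\|D\cap T|\le1}}P(D\setminus R)+\max_{y\in T}\sum_{i\notin R}P(i)\,w^y_{T-y+i}(h,i).\tag{7}$$

*First term.* By Sauer's lemma, $\mathcal D$ has at most $(n+1)^d$ traces on $R$. Given $R$, a trace with at least $k$ points meets $T$ in at most one point with probability at most $k(r/m)^{k-1}\le k4^{1-k}$. Choose $k=O(d\log n)$ with $(n+1)^dk4^{1-k}\le n^{-3}$. Except with probability $n^{-3}$, every $D$ in (7) then has $|D\cap R|<k$.

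On that event, $D\setminus R$ is missed by the sample and belongs to the family

$$\{D\setminus N:D\in\mathcal D,\ |N|\le k\}.$$

This family has at most $\Pi=(2n+1)^{d+k}$ traces on any $2n$ points. The $\varepsilon$-net bound [6] states that, for $n\varepsilon\ge8$, the probability that $n$ draws miss some member of mass above $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon n/2}$. So the first term is $O(d\log^2n/n)$, except with total probability $2n^{-3}$.

*Second term.* It vanishes for $d=1$, so assume $d\ge2$. Fix $j\le n$, and condition on the $j$th draw being $y$. The other $n-1$ draws, with copies of $y$ treated as blank, produce the set $R-y$. Given $R$ and the event $y\in T$, the set $T-y$ is obtained from $R-y$ by omitting $r$ uniformly random points.

Apply Lemma 4.2(b) to the link of $y$, with failure probability $n^{-4}$. By Theorem 4.1, $w^y$ is at most $d-1$ times the token probabilities of the link. Thus the probability that $y\in T$ and its sum in (7) exceeds $O(d\log n/n)$ is at most $n^{-4}$. A union bound over $j$ costs $n^{-3}$. ∎

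**Proof of Theorem 4.2.** By Theorem 4.1, $\operatorname{err}(R)\le d\,\Phi(R)$, where

$$\Phi(R)=\sum_{i\notin R}P(i)\,p_{R+i}(h,i).$$

If $\delta<1/n$, Lemma 4.2(b) with $r=0$ already gives $\Phi(R)=O(\log(1/\delta)/n)$. Assume that $\delta\ge1/n$.

Take $\tau=1/B$ and $b=\lfloor\tau(m+1)\rfloor$. Iterate (5) from $0$ to $c$, and average over $c\in[b,2b]$. This gives

$$\Phi(R)\le E_\tau(R)+\frac1{m+1}\sum_{r<2b}\mathbb E\Big[\sum_{i\notin R}P(i)A_{R_{m-r}}(h,i)\,\Big|\,R\Big].\tag{8}$$

Since $\tau\le1/8$, every $r<2b$ satisfies $4r\le m$. Let $\mathcal B_r$ be the event in Lemma 4.3, and put $\beta(R)=\sum_{r=0}^{n-1}\Pr[\mathcal B_r\mid R]$. The inner sum in (8) never exceeds 1, so the second term of (8) is at most

$$\frac{2b}{m+1}\cdot\frac Bn+\beta(R)\le\frac2n+\beta(R).$$

We have $\mathbb E\beta(R)\le3/n^2$. By Markov's inequality, $\beta(R)\le6/(\delta n^2)\le6/n$ with probability at least $1-\delta/2$.

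Finally, Lemma 4.2(a) gives $E_\tau(R)=O(\log(B/\delta)/n)$ with probability at least $1-\delta/2$. Substituting $B=C_0d\ln^2n$ proves the theorem. ∎

## 5 Deterministic Rule

A small relative increase in out-degree removes both the extra factors and the randomness. Here we start from maxmin-fair orientations $F_S$ and mix each with the orientations inherited from smaller sets.

> **Algorithm 2: Deterministic rule**
>
> **Input:** $\eta\in(0,1]$. Put $\lambda=\eta/3$, $K=1+1/\lambda$ and $\alpha_m=K/(m+K)$.
>
> 1. For $|S|=1$, let $\bar w_S=F_S$. For $|S|=m+1\ge2$ and $i$ free at $v$, let
> $$\bar w_S(v,i)=\alpha_mF_S(v,i)+\frac{1-\alpha_m}{m}\sum_{x\in S-i}\bar w_{S-x}(v,i).$$
> 2. Obtain $w'_S$ from $\bar w_S$ by changing values below $\lambda$ to 0 and values above $1-\lambda$ to 1.
> 3. Write $w'_S$ as a lottery by Lemma 3.1(b), with $k=\lceil(1+\eta)\mu\rceil$. Return any orientation in its support.

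**Theorem 5.1.** Algorithm 2 defines a deterministic rule of out-degree at most $\lceil(1+\eta)\mu\rceil\le\lceil(1+\eta)d\rceil$. For all $h\in\mathcal H$, $P$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\operatorname{err}(R)\le\frac1n\Big(\frac{32\mu}{\eta}+\frac{96}{\eta^2}\ln\frac3\delta\Big).$$

The proof is in Appendix A.4. Any fixed $\eta$ gives (1) with an absolute constant. Taking $\eta=1/d$ gives out-degree at most $d+1$, and the optimal dependence on $n$ and $\delta$ for each fixed $d$.

## 6 Conclusions

Every VC class has a one-inclusion graph algorithm that is an optimal PAC learner, with out-degree at most $\lceil(1+\eta)d\rceil$ for any fixed $\eta>0$. Under the strict constraint $d$, a lottery that is fair to edges improves the dependence on confidence from $1/\delta$ to $\log(1/\delta)$.

Three questions about the strict constraint remain open. Theorem 4.2 has an additional term of order $d\log(d\log n)/n$, it multiplies $\log(1/\delta)$ by $d$, and its rule is randomized. We do not know whether any of these is necessary. We also make no claim of computational efficiency.

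## A Appendix

### A.1 Proof of Lemma 3.1

(a) The statement is classical, and we prove it by the order-only oracle argument of [9]. Let $\pi$ be a probability distribution on $V_S$. The $\pi$-weighted load is minimized by ranking the vertices by weight and directing every edge towards its heavier endpoint. The resulting cost is

$$\sum_{\{u,v\}\text{ edge}}\min(\pi_u,\pi_v)=\int_0^\infty e(\{v:\pi_v>t\})\,dt\le\mu\int_0^\infty|\{v:\pi_v>t\}|\,dt=\mu.$$

By the minimax theorem, some orientation has all loads at most $\mu$. A maxmin-fair orientation does at least as well.

(b) Use one nonnegative variable for each pair of an edge and an endpoint. Each variable occurs in one edge equation and one load constraint. The constraint matrix is thus the incidence matrix of a bipartite graph, and is totally unimodular [5]. The right-hand sides are integers, so the feasible polytope has integral vertices. ∎

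### A.2 Proof of Lemma 3.2

*Step 1: a counting bound.* Fix a set $U$ of size $m+j$. For $Q\subseteq U$ of size $j$, take $R=U\setminus Q$ and define

$$\phi(U,Q)=\mathbb E_{\text{ranking of }R}\Big[e^{-Z/K}\prod_{i\in Q}Y_i\Big].$$

We claim that

$$\sum_{|Q|=j}\phi(U,Q)\le(4K)^j.\tag{9}$$

If $j>m+1$, there are at most $2^{m+j}\le4^j$ terms, each at most 1. So assume $j\le m+1$, and put $\theta=(m+1)/(2K)$.

Scan $U$ in uniformly random order, keeping or discarding each point. If the points kept so far form $T$, discard the arriving point $i$ with probability $\theta g^m_T(i)\le1/2$. If $|T|>m$, keep it.

Fix a sequence $x_1,\dots,x_m$ of distinct points, with complement $Q$ in $U$. Fix also times $t_i\in\{0,\dots,m\}$ for $i\in Q$. Consider the event that the kept sequence is exactly $x_1,\dots,x_m$, and that each $i\in Q$ is discarded when exactly $t_i$ points have been kept. At least one scanning order is compatible with this event, so its probability is at least

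$$\frac1{(m+j)!}\prod_{t=0}^{m-1}\big(1-\theta g^m_{R_t}(x_{t+1})\big)\prod_{i\in Q}\theta g^m_{R_{t_i}}(i).$$

The first product is at least $e^{-Z/K}$, because $1-a\ge e^{-2a}$ on $[0,1/2]$. The events are disjoint. Summing over sequences and times gives

$$\frac{m!\,\theta^j}{(m+j)!}\sum_{|Q|=j}\phi(U,Q)\le1.$$

Since $(m+j)!/m!\le(2(m+1))^j$, this proves (9).

*Step 2: moments.* Make $n+k$ independent draws, and let $U$ be their set of nonblank values. Call a set $I$ of $k$ positions *separated* if it contains no blank and none of its values occurs outside $I$. Write $Q(I)$ for its set of values.

Expand $Y^k$, using the last $k$ draws as test points. Because $Y_i\le1$, repeated factors can be dropped. Thus, when $I$ consists of the last $k$ positions,

$$\mathbb E[Y^ke^{-Z/K}]\le\mathbb E\big[\mathbf 1[I\text{ separated}]\,\phi(U,Q(I))\big].$$

By exchangeability, the right side is the same for all $\binom{n+k}k$ choices of $I$. A separated $I$ is determined by $Q(I)$, and $|Q(I)|\le k$. Averaging over $I$ and using (9),

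$$\mathbb E[Y^ke^{-Z/K}]\le\binom{n+k}k^{-1}\sum_{j=0}^k(4K)^j\le\frac43\cdot\frac{k!\,(4K)^k}{n^k}.$$

*Step 3: the tail.* Summing the exponential series gives

$$\mathbb E\exp\Big(\frac{nY}{8K}-\frac ZK\Big)\le\frac43\sum_{k\ge0}2^{-k}<3.$$

By Jensen's inequality, the bound remains true when $Y$ and $Z$ are replaced by their conditional expectations given $\mathcal G$. Markov's inequality finishes the proof. ∎

### A.3 Proof of Corollary 4.1

Let $w$ be the token rule and $\tau=\eta/(4d)$. For $|S|=s$, put $b=\lfloor\tau s\rfloor$. For $i$ free at $v$, define $\tilde w_S(v,i)=\mathbb E\,w_T(v,i)$. Here $c$ is uniform in $\{b,\dots,2b\}$, and $T$ is a uniform subset of $S$ of size $s-c$ containing $i$. This is an orientation, since edges persist under restriction.

For fixed $c$, a uniform subset of size $s-c$ contains a given point with probability $(s-c)/s$. The load of $\tilde w_S$ is therefore at most

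$$\max_{c\le2b}\frac{ds}{s-c}\le\frac d{1-\eta/(2d)}\le d+\eta.$$

Since $s-c\ge s/2$ and $w\le dp$, the error of $\tilde w$ is at most $2d\,E_\tau(R)$. Apply Lemma 4.2(a). ∎

### A.4 Proof of Theorem 5.1

*Loads.* Each $\bar w_S$ is an orientation, since edges persist under restriction. Define $y_0=1$ and

$$y_m=(1-\alpha_m)y_{m-1}+\frac{\alpha_m}{m+1}.$$

Using $K=(1+\lambda)(K-1)$, induction gives

$$y_m\le\frac{1+\lambda}{m+K}\Big(1+\frac{K-1}{m+1}\Big)=\frac{1+\lambda}{m+1}.\tag{10}$$

Let $L_m$ be the supremum of the loads of $\bar w$ on sets of size $m+1$. Lemma 3.1(a) and step 1 give $L_0\le\mu$ and

$$L_m\le\alpha_m\mu+(1-\alpha_m)\frac{m+1}mL_{m-1}.$$

Hence $L_m\le\mu(m+1)y_m\le(1+\lambda)\mu$.

Step 2 produces an orientation with $w'\le\bar w/(1-\lambda)$. Since $(1+\lambda)/(1-\lambda)\le1+\eta$, its loads are at most $(1+\eta)\mu$, and step 3 is well defined. The returned orientation vanishes wherever $\bar w<\lambda$. It is therefore at most $\bar w/\lambda$ in every entry.

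*Error.* For $0\le t\le m$, put $\rho_t=\alpha_t\prod_{u=t+1}^m(1-\alpha_u)$. These weights sum to 1, and $\sum_t\rho_t/(t+1)=y_m$. Also $\rho_{t-1}/\rho_t=t/(t-1+K)\le1$, so $\rho_t\le\alpha_m\le K/(m+1)$.

Unrolling step 1 gives

$$\bar w_{R+i}(h,i)\le\mathbb E\Big[\sum_{t=0}^m\rho_tF_{R_t+i}(h,i)\,\Big|\,R\Big].$$

Apply Lemma 3.2 with $g^m_T(i)=\rho_{|T|}F_{T+i}(h,i)$. The point $x_{t+1}$ is uniform in $R_{t+1}$, and $F$ has loads at most $\mu$. By (10),

$$\mathbb E[Z\mid R]\le(m+1)\mu y_m\le(1+\lambda)\mu.$$

So, with probability at least $1-\delta$, the deterministic rule has error at most

$$\frac{8(1+\lambda)\mu+8K\ln(3/\delta)}{\lambda n}.$$

Substituting $\lambda=\eta/3$, $1+\lambda\le4/3$ and $K\le4/\eta$ gives the stated bound. ∎
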